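# Learning Random Quantum Circuits with Unknown Wiring Beyond the Lightcone

Claude

*Autonomous unpublished manuscript*

## Abstract

We learn random all-to-all quantum circuits from copies of their output state, without being told which qubits interact. Each of the $d$ layers pairs the $n$ qubits by a secret random matching and applies random gates from a fixed public set of two-qubit gates. The gate set must be generic and satisfy two moment inequalities. A large enough constant number of Haar random gates has both properties with probability close to one. For every $d\le n^c$, where $c>0$ depends on the gate set, our algorithm runs in time $\mathrm{poly}(n)\cdot 2.6^d$. With probability $1-o(1)$ it outputs a depth-$d$ circuit that prepares exactly the given state. That circuit has the true wiring and gates in all layers except possibly the first $O(1)$.

These circuits are therefore learnable in polynomial time at depth $C\log n$ for every constant $C$. The previous algorithm for this architecture needs the wiring and queries to the unitary. It stops near depth $\log_2 n+\log_2\ln n$, where lightcones cover the whole system.

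Our main tool is a decorrelation inequality that survives lightcone saturation. Local signals become exponentially weak, but the correlations between qubits with no recent common ancestor are weaker still, by a power of $n$.

## 1 Introduction

Random quantum circuits have been proposed as a foundation for cryptography, on the assumption that a circuit is hard to recover from the state it prepares [FGSY25, NLO+26]. Learning algorithms show at which depths this assumption fails. On lattices of fixed dimension, Arunachalam, Huang and Sinha [AHS26] learn random brickwork circuits over a public gate set from copies of the output state. For two-qubit gates their running time is $\mathrm{poly}(n)2^{O(d)}$. This is polynomial up to logarithmic depth, beyond which pseudorandomness is expected.

Their algorithm, like its predecessors, relies on lightcones. The correct inverse of a last-layer gate disconnects two backward lightcones, and so it makes a correlation vanish exactly. This suggests two defences. One can use all-to-all connectivity, so that lightcones cover every qubit after about $\log_2 n$ layers. One can also keep the wiring secret. Lightcone saturation is part of the evidence offered for the signature scheme of [NLO+26]. Kordonowy and Watkins [KW26] prove that the causal witnesses used for local inversion disappear at depth $\log_2 n+\log_2\ln n+O(1)$, even when the wiring is public. This leaves the following question.

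> *Do random circuits become hard to learn once their lightcones saturate and their wiring is hidden, or does the bound $\mathrm{poly}(n)2^{O(d)}$ persist?*

### 1.1 Main results

We show that the bound persists for typical finite gate sets. Fix $\mathcal N=\{G_1,\dots,G_M\}\subset \mathrm U(4)$, independent of $n$, and let $n$ be even. In a *random all-to-all circuit*, each layer uses an independent uniformly random perfect matching of the qubits. Each matched pair $i<j$ receives an independent uniform gate from $\mathcal N$, with $i$ as the first tensor factor. The learner knows $\mathcal N$ and $d$ and can apply the inverses of the gates in $\mathcal N$.

We need $\mathcal N$ to be *balanced* and *generic*, as defined in Section 3.3. Balance asks that certain second and fourth moments be near their Haar values. Genericity excludes a family of gate sets of measure zero. A set of $M$ independent Haar gates has both properties with probability $1-O(e^{-\Omega(M)})$, by Proposition 3.2.

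**Theorem 1.1 (Learning with Unknown Wiring).** *Let $\mathcal N$ be balanced and generic. There are constants $c>0$ and $t_0$, depending on $\mathcal N$, and a quantum algorithm with the following guarantee. Let $U$ be a random all-to-all circuit over $\mathcal N$ of depth $d\le n^c$. Given copies of $U|0^n\rangle$, the algorithm uses*
$$\mathrm{poly}(n)\cdot 2.6^{\,d}$$
*copies and time. With probability $1-o(1)$ over $U$ and the measurements, it outputs a depth-$d$ circuit $V$ over $\mathcal N$ such that $V|0^n\rangle=U|0^n\rangle$ up to a phase. Moreover, $V$ and $U$ have the same matching and the same gates in every layer $t>t_0$.*

In particular, these ensembles are not one-way at any depth $O(\log n)$. At larger depths up to $n^c$, the cost of inverting them is at most singly exponential in $d$, although each lightcone has $\min(n,2^{\Theta(d)})$ qubits.

The main technical ingredient compares correlations with the size of a typical local signal. Let $\sigma_t^2$ be the average over the qubits of the squared length of the Bloch vector after $t$ layers. Put
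$$\lambda_0=1,\qquad \lambda_t=\max\{\sigma_t^2,\ 0.39\,\lambda_{t-1}\}.$$

**Theorem 1.2 (Decorrelation).** *Let $\mathcal N$ be balanced and $t\le d\le n^{1/100}$. For $r\in\{2,3\}$, let $P_1,\dots,P_r$ be random single-qubit Pauli operators on $r$ distinct random qubits. Their joint cumulant after $t$ layers satisfies*
$$\mathbb E\left[\frac{\mathrm{cum}_t(P_1,\dots,P_r)^2}{\lambda_t}\right]=O\left(\Big(\frac{(d+\log n)^2}{n}\Big)^{r-1}\right).$$
*With probability $1-o(1)$, $\lambda_t=\sigma_t^2$ for all $t\le d$.*

### 1.2 Prior Work and Discussion

| Work | Wiring | Access | Gates | Depth at polynomial cost |
|---|---|---|---|---|
| [HLB+24] | arbitrary, unknown | unitary queries | arbitrary | constant |
| [LL25, KKR24] | known lattice | state copies | arbitrary | constant |
| [FGZ24] | known lattice | unitary queries | discretized Haar | $O(\log n)$ |
| [AHS26] | known lattice | state copies | public Haar list | $O(\log n)$ |
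| [KW26] | random all-to-all, known | unitary queries | discretized Haar | $\log_2n+\log_2\ln n-O(1)$ |
| **This work** | random all-to-all, unknown | state copies | fixed, balanced, generic | $C\log n$ for every $C$ |

**Learning with lightcones.** The closest works are [AHS26] and [KW26]. We take the plan of removing one layer at a time from [FGZ24, AHS26]. The idea of testing a candidate gate through its covariance with a probe site is from [AHS26]. In our setting the covariance need not vanish, and the learner does not know where the gate or the probe is.

**Tools.** The Markov chain on Pauli supports is standard [HL09, BF15], and the dominance of low-weight Pauli paths underlies the simulation algorithm of [ASR+24]. We run this chain on cumulants and normalize by the signal in the actual circuit. Gaining a power of $n$ for each order of cumulant is familiar from mean-field dynamics [PPS19]. Our fourth-moment condition is an analogue of the moment criterion for multiplicative cascades [KP76]. The fact that small balls contain at most one cycle is standard for random regular graphs [LS10].

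**Limitations.** Theorem 1.1 does not cover continuously distributed Haar gates, non-generic sets such as Clifford+$T$, or gates of growing locality. The learner applies recovered layers to fresh copies, so the theorem is not an attack on schemes that publish only classical shadows. The constants are very large and we have not optimized them.

### 1.3 Overview of the Learning Algorithm

Let $G$ be a gate of the last layer and $k$ a third qubit. The covariances between the 15 Pauli operators on the outputs of $G$ and a Pauli operator on $k$ form a vector in $\mathbb R^{15}$. The inputs of $G$ are nearly maximally mixed, and their third cumulant with $k$ is usually negligible. After undoing $G$, the vector therefore lies close to the 6-dimensional space of one-body operators. We accept a candidate pair and gate if this holds for every $k$.

To reject a false candidate, we go a constant number of layers back and find a wire whose influence on the pair is known explicitly. This wire is strongly correlated with a relative, which serves as the probe. Genericity keeps the resulting vector at a constant angle from the candidate's subspace.

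The true gate can fail the test when it closes a short cycle in the wiring. Such gates are far apart. We guess each one and check the guess on the layer below.

### 1.4 Overview of the Decorrelation Proof

Evolve a Pauli operator backward through the circuit. It keeps weight one with probability about $2/5$ per layer, which is the decay rate of $\sigma_t^2$. A cumulant involves at least two operators. While they avoid common gates they evolve separately, and the cumulant decays at a strictly faster rate. They meet with probability roughly $1/n$ per layer, and a meeting reduces the order of the cumulant by one. Summing over the meeting time gives Theorem 1.2.

A fourth-moment recursion shows that the signal is spread over many qubits. A refinement for qubits with no recent common ancestor then gains enough to take union bounds over the whole circuit.

## 2 LLM Methodology

The choice of question, the proofs and the text are the work of a large language model. No step relies on numerical experiments. The proofs have not been independently refereed.

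## 3 Preliminaries

### 3.1 Notation

Logarithms are in base 2, and "whp" means with probability $1-o(1)$. The state after $t$ layers is $\psi_t$. A *wire of slice $t$* is a qubit just after layer $t$. Earlier layers are called lower.

We write $b_x$ for the Bloch vector of a wire $x$ and $\rho_S$ for the state of a set $S$ of wires. The $3\times3$ matrix of Pauli covariances of two wires is $\mathrm{Cov}(x,y)$. The norm $|\cdot|$ is Euclidean or Frobenius.

For operators on disjoint wires, let $\mathrm{cum}(P)=\langle P\rangle$, $\mathrm{cum}(P,Q)=\langle PQ\rangle-\langle P\rangle\langle Q\rangle$, and
$$\mathrm{cum}(P,Q,R)=\mathrm{cum}(P,QR)-\langle Q\rangle\,\mathrm{cum}(P,R)-\langle R\rangle\,\mathrm{cum}(P,Q).\tag{3.1}$$
These expressions are symmetric and multilinear. For disjoint sets of wires, $\|S_1,\dots,S_r\|$ denotes the largest $|\mathrm{cum}(P_1,\dots,P_r)|$ over Pauli operators $P_a$ supported inside $S_a$.

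The *Pauli vector* of a two-qubit state lists its 15 nontrivial Pauli expectations. It lies in $\mathbb R^{15}=E_1\oplus E_2\oplus E_{12}$, where $E_1,E_2\cong\mathbb R^3$ are the one-body parts. The projections are $\Pi_1,\Pi_2,\Pi_{12}$. A gate $G$ acts on Pauli vectors by an orthogonal matrix $R_G$. Its four blocks $E_a\to E_b$, with $a,b\in\{1,2\}$, are its *transmissions*.

We often use the following observation. Suppose one input of a gate is independent of the other wires under consideration and has Bloch length at most $\beta$. Then covariances pass from the other input to an output through a matrix within $O(\beta)$ of the corresponding transmission.

### 3.2 The Wiring Graph

Let $\Gamma$ be the multigraph whose vertices are the gates and whose edges are the wires between them. Balls are induced subgraphs, and a double edge counts as a cycle. The distance between two wires is the distance between the gates that produce them.

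The *cone* of a set of wires consists of the directed paths leading to it. A *merge* is a gate with both outputs in the cone. Consider the cone of $w$ wires, cut off at any slice. If each of its components has at most one cycle, then counting edges shows that it has at most $w$ merges.

Two sets of wires of slice $t$ are *$h$-unrelated* if their cones share no gate in layers $t-h+1,\dots,t$. For a wire $z$ in the cone of two wires $i,j$, define a linear map $\Phi_z:\mathbb R^3\to\mathbb R^{15}$. It sends the Bloch vector of $z$ to the Pauli vector of $(i,j)$ when all other wires of the slice of $z$ are maximally mixed.

We use four length scales:
$$h_0=\lfloor\varepsilon\log n\rfloor,\quad h_1=\lfloor10^{-8}\log n\rfloor,\quad h_2=\lfloor10^{-4}\log n\rfloor,\quad h_3=\lfloor10^{-2}\log n\rfloor .$$
The constant $\varepsilon\ll10^{-8}$ is chosen later. "Unrelated" means $h_1$-unrelated.

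**Lemma 3.1.** *Let $d\le\sqrt n$. For $h\le h_3$, the ball of radius $h$ about a given gate contains a cycle with probability $O(16^h/n)$. Whp no ball of radius $h_3$ contains two cycles.*

*Proof.* Explore the ball by asking for the partner of a known qubit in a given layer. There are $O(4^h)$ queries. Each returns a previously seen qubit with conditional probability $O(4^h/n)$.

A connected set of $g$ gates on $v$ qubits spans at most $2g-v$ wires. Its cycle rank is therefore at most $g-v+1$, which is the number of such repeats. One repeat has probability $O(16^h/n)$ and two have probability $O(256^h/n^2)$. Take a union bound over the $nd/2$ gates. ∎

### 3.3 Gate Sets

The set $\mathcal N$ is *balanced* if, for $G$ uniform in $\mathcal N$, every unit vector $X\in\mathbb R^{15}$ and $a\in\{1,2\}$,
$$0.198\le\mathbb E|\Pi_aR_GX|^2\le0.202,\qquad \mathbb E|\Pi_aR_GX|^4\le0.075 .$$

It is *generic* if the following hold for some $\kappa>0$, for every orientation of the gates in the configurations described.

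- **(G1)** Let $W$ be a nontrivial reduced word of length at most 4 in $G_1,\dots,G_M$ and their inverses. Then $|\Pi_{12}R_WX|\ge\kappa|X|$ for all $X\in E_1\oplus E_2$. All transmissions of $W$ have least singular value at least $\kappa$.
- **(G2)** A *square* consists of two gates in one layer, each feeding both of two gates in the next layer. Take a square over $\mathcal N$, one output from each upper gate, and any $G\in\mathcal N$. Then some input $z$ of the square satisfies $|\Pi_{12}R_G^{-1}\Phi_zY|\ge\kappa|Y|$ for all $Y$.
- **(G3)** The states $G_a|00\rangle$ are entangled and pairwise non-proportional. Fix $b_0\in(0,1)$ bounding their Bloch lengths. Consider a binary tree of three gates, in two layers, whose four inputs are independent with Bloch lengths at most $b\le b_0$. Its output has Bloch length at most $(1-\kappa)b$.
- **(G4)** Apply a circuit over $\mathcal N$ to $|0\cdots0\rangle$, allowing one last-layer gate to be $G_a^{-1}G_b$ with $a\ne b$. An output wire whose cone is a tree has nonzero Bloch vector. Two output wires whose joint cone is a connected tree have nonzero covariance.

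**Proposition 3.2.** *A set of $M$ independent Haar gates is almost surely generic. It is balanced with probability $1-O(e^{-\Omega(M)})$.*

We prove this in Section 6.

## 4 Decorrelation in Random All-to-All Circuits

This section uses only that $\mathcal N$ is balanced. Let $S=(S_1,\dots,S_r)$, with $r\le3$, be disjoint nonempty *blocks* of wires of slice $t$, of total size $w=|S|$. Let $D_t(S)$ be the mean of $\mathrm{cum}(P_1,\dots,P_r)^2$ over Pauli operators $P_a$ with support exactly $S_a$.

The squared Pauli expectations of a $w$-qubit state sum to at most $2^w$. Hence
$$D_t(S)\le(2/3)^w\ \text{ if } r=1,\qquad D_t(S)\le36\,(2/3)^w\ \text{ in general.}\tag{4.1}$$
Define
$$\varphi(w)=(3/4)^w+10^{8-w},\qquad w_{\max}=30(d+\log n),\qquad \zeta=w_{\max}^2/n .$$
Let $I_h(S)$ be the indicator that $S_1$ is $h$-unrelated to the union of the other blocks.

**Theorem 4.1.** *Let $t\le d\le n^{1/4}$, $0\le h\le\log n$ and $r\in\{2,3\}$. Let $S$ consist of uniformly random disjoint blocks of any prescribed sizes, independent of the circuit. Then*
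$$\mathbb E\big[D_t(S)I_h(S)/\lambda_t\big]=O\big(0.8^h\,\zeta^{r-1}\varphi(|S|)\big).$$

The case $h=0$, together with Lemma 4.3(i) below, gives Theorem 1.2.

### 4.1 One Layer

**Lemma 4.2.** *Fix the first $t-1$ layers and the matching of layer $t$. Suppose no gate of layer $t$ meets two blocks, and $p$ gates have both outputs in a block. Then*
$$\mathbb E\,D_t(S)\le\sum_{S'}\pi(S')D_{t-1}(S').$$
*Here $S'$ is obtained by choosing one or both inputs of each gate that meets $S$. The weights $\pi\ge0$ do not depend on the names of the qubits. If $w\ge2$, then*
$$\sum_{S'}\pi(S')\varphi(|S'|)\le0.3\cdot22^p\varphi(w).$$
*If $w=1$, this sum is at most $\varphi(1)$.*

*Proof.* There are $g=w-p$ gates that meet $S$. Collect the cumulants at slice $t-1$, with a nontrivial Pauli operator on the inputs of each of these gates, in a vector of $(\mathbb R^{15})^{\otimes g}$. By multilinearity, the cumulants at slice $t$ are obtained by applying $R_G$ and then a projection in each factor.

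Balance gives
$$\tfrac13\,\mathbb E\,R_G^{\mathsf T}\Pi_aR_G\preceq\tfrac{1.01}{15}I,\qquad \tfrac19\,\mathbb E\,R_G^{\mathsf T}\Pi_{12}R_G\preceq\tfrac{1.01}{15}I .$$
These inequalities tensorize because the gates are independent. So we may take $\pi$ to be $1.01^g$ times the product distribution that chooses each single input with probability $1/5$ and both inputs with probability $3/5$.

It follows that $\sum\pi(S')z^{|S'|}=\big(1.01(2z+3z^2)/5\big)^g$. Taking $z=3/4$ and $z=1/10$ gives
$$\sum\pi(S')\varphi(|S'|)\le22^p\big(0.86^w(3/4)^w+0.465^w\,10^{8-w}\big).$$
For $w\ge2$ we have $0.465^w\le0.22$. For $w\ge8$ we have $0.86^w\le0.3$. For $2\le w\le7$, the first term in the bracket is at most $0.08\cdot10^{8-w}$. ∎

### 4.2 Proof of Theorem 4.1

Let $N_r^h(t)$ be the maximum, over block sizes, of $\mathbb E[D_t(S)I_h(S)/\lambda_t]/\varphi(w)$. For $r=1$ we omit $h$. Initially $N_1(0)\le1$ and $N_2^h(0)=N_3^h(0)=0$.

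Sizes $w>w_{\max}$ contribute at most $n^{-4}$, by (4.1) and $\lambda_t\ge0.39^d$. The size $w=1$ contributes at most 1, by the definition of $\lambda_t$. So let $2\le w\le w_{\max}$.

Reveal only which elements of the blocks share a gate in layer $t$. Given this pattern, the qubits of the gates that meet $S$ form a uniformly random tuple, independent of the first $t-1$ layers. The number $p$ of shared gates satisfies $\Pr[p\ge j]\le\zeta^j$. Therefore
$$\mathbb E\,22^p=1+O(\zeta),\qquad \mathbb E[22^p;\,p\ge j]=O(\zeta^j)\quad(j=1,2).$$

*No gate meets two blocks.* Apply Lemma 4.2. We have $\lambda_t\ge0.39\lambda_{t-1}$ and $I_h(S)\le I_{h-1}(S')$, where $h-1$ is read as $0$ if $h=0$. These patterns contribute at most $0.78\,N_r^{h-1}(t-1)$.

*Some gate meets two blocks $S_a,S_b$.* If $r=2$, then by (4.1),
$$D_t(S)\le2D_t(S_a\cup S_b)+2(2/3)^{|S_a|}D_t(S_b).$$
If $r=3$ and $S_e$ is the remaining block, then by (3.1) and (4.1),
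$$D_t(S)\le3D_t(S_e,S_a\cup S_b)+3(2/3)^{|S_a|}D_t(S_e,S_b)+3(2/3)^{|S_b|}D_t(S_e,S_a).$$
If two blocks in one of these terms still share a gate, then $p\ge2$, and we expand once more. We then apply Lemma 4.2 to each term and use $(2/3)^u\varphi(v)=O(\varphi(u+v))$.

When $h\ge1$ and $I_h(S)=1$, only $S_2$ and $S_3$ can share a gate. In that case $S_1$ stays unrelated to the other block in every term.

Altogether $N_1(t)\le1$, and for $h\ge1$,
$$\begin{aligned}
N_2^0(t)&\le0.78\,N_2^0(t-1)+O(\zeta),\\
N_3^0(t)&\le0.78\,N_3^0(t-1)+O(\zeta)N_2^0(t-1)+O(\zeta^2),\\
N_2^h(t)&\le0.78\,N_2^{h-1}(t-1)+n^{-4},\\
N_3^h(t)&\le0.78\,N_3^{h-1}(t-1)+O(\zeta)N_2^{h-1}(t-1)+n^{-4}.
\end{aligned}$$
These give $N_2^h=O(0.78^h\zeta)$ and $N_3^h=O((h+1)\,0.78^h\zeta^2)$. ∎

### 4.3 The Size of the Signal

**Lemma 4.3.** *Let $d\le n^c$ with $c\le1/100$. Whp the following hold for all $t$.*

*(i) $0.39\,\sigma_{t-1}^2\le\sigma_t^2\le3\sigma_{t-1}^2$. In particular $\lambda_t=\sigma_t^2$.*

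*(ii) Suppose also $c\le\varepsilon/20$. Every wire of slice $t\ge h_0$ whose cone is a tree for $h_0$ layers has an ancestor $z$ in slice $t-h_0$ with $|b_z|\ge\sigma_{t-h_0}/2$.*

*Proof.* Put $\omega=n^{5c}$. In slice $t$ let $a_x=|b_x|^2\le1$, $A_t=\sum_x a_x$ and $B_t=\sum_x a_x^2$. Summing over the pairs $\{x,y\}$ matched in layer $t+1$, let
$$P_t=\sum a_xa_y,\qquad Q_t=\sum|\mathrm{Cov}(x,y)|^2 .$$
The matching is uniform, so $\mathbb E[P_t/\lambda_t^2]\le n$. Theorem 4.1 gives $\mathbb E[Q_t/\lambda_t]=O(w_{\max}^2)$. Let $\mathcal E_t$ be the event that $P_u\le\omega n\lambda_u^2$ and $Q_u\le\omega\lambda_u$ for all $u\le t$. By Markov's inequality, $\mathcal E_{d-1}$ holds whp.

The Pauli vector $X$ of a matched pair satisfies
$$a_x+a_y\le|X|^2\le a_x+a_y+2a_xa_y+2|\mathrm{Cov}(x,y)|^2 .$$
On $\mathcal E_t$ it follows that
$$\sum|X|^4\le1.01\,B_t+O(\omega n\lambda_t^2).\tag{4.2}$$
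By balance, the mean of $B_{t+1}$ over the gates of layer $t+1$ is at most $0.15\sum|X|^4$. Since $0.15\cdot1.01<0.39^2$, induction gives $\mathbb E[\mathbf 1_{\mathcal E_{t-1}}B_t/\lambda_t^2]=O(\omega n)$. Hence whp $B_t\le\omega^2n\lambda_t^2$ for all $t$.

Condition on the first $t$ layers and the next matching. Suppose the bounds above hold at time $t$ and $\lambda_t=\sigma_t^2$. Then $A_{t+1}$ is a sum of independent terms, with mean at least $0.396A_t$. By (4.2) its variance is $O(\omega^2A_t^2/n)$. Chebyshev's inequality gives $A_{t+1}\ge0.39A_t$ except with probability $O(\omega^2/n)$. Also $A_{t+1}\le\sum|X|^2\le2A_t+2Q_t\le3A_t$. A union bound over $t$ proves (i).

By the Paley–Zygmund inequality, at least a fraction $1/(4\omega^2)$ of the wires of each slice $u$ have $a_x\ge\sigma_u^2/2$. The ancestors in (ii) form a uniformly random set of size $2^{h_0}\ge\omega^3$, independent of the lower layers. So they miss all such wires with probability at most $e^{-\omega/4}$. ∎

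### 4.4 Bounds that Hold Throughout the Circuit

Fix a constant $K$. A *cluster* is a set of at most $K$ wires of one slice, at pairwise distance at most $10h_0$. A wire is *cyclic* if the ball of radius $10h_1$ about the gate producing it contains a cycle. Put
$$\tau_s=0.95^{h_1}\sqrt{\lambda_s},\qquad\delta=10^{-9}.$$

**Proposition 4.4.** *Let $\varepsilon$ be small in terms of $K$, let $c$ be small in terms of $\varepsilon$, and let $d\le n^c$. Whp the following hold in every slice $s\ge1$.*

*(a) If $S_1\cup S_2$ is a cluster and $S_1$ is unrelated to $S_2$, then $\|S_1,S_2\|\le\tau_s$.*

*(b) If in addition $S_3$ is a cluster, disjoint from $S_2$ and unrelated to $S_1$, then $\|S_1,S_2,S_3\|\le3\tau_s$.*

*(c) For each cluster $Z$, at most $n^{1-\delta}$ wires lie in a cluster $S$ that meets $Z$ or has $\|S,Z\|>\tau_s$.*

*(d) Let $S_1$ consist of one or two cyclic wires. Let $S_2$ be any one wire, or two cyclic wires. If $S_1$ and $S_2$ are $h_2$-unrelated, then $\|S_1,S_2\|\le\tau_s$.*

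*Proof.* We first transfer Theorem 4.1 to blocks selected by the wiring. Let $0\le u<s$ and $h\ge s-u$. Let $\mathcal F$ be a family of at most $F$ tuples, each consisting of $r$ blocks of bounded size. Assume that:

- $\mathcal F$ is determined by the wiring above slice $u$, by a rule that commutes with renaming the qubits;
- above slice $u$, the blocks of each tuple have disjoint cones with $O(1)$ merges.

Condition on the wiring above $u$ up to renaming, and apply Lemma 4.2 in layers $s,\dots,u+1$. The names of the qubits are uniformly random and independent of the first $u$ layers. So Theorem 4.1 applies at slice $u$ with parameter $h-(s-u)$, and
$$\mathbb E\sum_{S\in\mathcal F}I_h(S)\,\|S_1,\dots,S_r\|^2/\lambda_s=O\big(F\,0.8^h\zeta^{r-1}\big).\tag{4.3}$$
In each use below, Lemma 3.1 lets us discard tuples with more merges than wires.

For (a), (b) and (c), take $u=\max(0,s-11h_0)$ and $h=h_1$. Note that $0.8/0.95^2<2^{-1/6}$. By (4.3), the expected number of tuples in $\mathcal F$ with $I_h=1$ and a cumulant above $\tau_s$ is $O(F\zeta^{r-1}n^{-1.6\delta})$. Each slice has $n^{1+O(K\varepsilon)}$ clusters, and $\zeta=n^{-1+O(c)}$.

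With $r=2$ and $F=n^{1+O(K\varepsilon)}$ we obtain (a).

With $r=3$ and $F=n^{2+O(K\varepsilon)}$ we obtain (b) whenever the cones of $S_2$ and $S_3$ are disjoint above $u$. If they meet, the pair $(S_1,S_2\cup S_3)$ belongs to a family of size $n^{1+O(K\varepsilon)}$. Then $\|S_1,S_2\cup S_3\|\le\tau_s$, and (3.1) gives (b).

With $r=2$ and $F=n^{2+O(K\varepsilon)}$, we find that whp at most $n^{1-1.2\delta}$ pairs of unrelated clusters exceed $\tau_s$. The clusters that meet $Z$ or are related to $Z$ cover only $O(4^{3h_1})$ wires. This proves (c).

For (d), take $u=\max(0,s-11h_1)$ and $h=h_2$. By Lemma 3.1, whp each slice has at most $n^{41\cdot10^{-8}}$ cyclic wires. We let $\mathcal F$ be empty when this fails, so $F\le n^{1+2\cdot10^{-6}}$. Since $0.8^{h_2}=O(n^{-3\cdot10^{-5}})$, (4.3) and Markov's inequality give (d). ∎

## 5 Learning Random Circuits with Unknown Wiring

**Setup.** Let $\mathcal N$ be balanced and generic. We choose the constants in the following order.

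1. Lemma 5.2 supplies an absolute constant $m$. Choose $L$ with $2^{L-4}>m$.
2. Choose $\beta\le b_0$ small in terms of $\kappa$ and $L$.
3. Choose $t_1$ large, as in Lemma 5.3. Put $t_0=t_1+L+1$ and $K=3\cdot2^{2t_1+L}$.
4. Choose $\varepsilon$ sufficiently small, and then $c$ sufficiently small.

We work on the events of Lemmas 3.1 and 4.3 and Proposition 4.4.

For qubits $i,j$ and a *probe* $k\notin\{i,j\}$, let $X^k$ be the $15\times3$ matrix of covariances between the Pauli operators on $\{i,j\}$ and those on $k$. Put $\theta_t=0.97^{h_1}\sigma_t$. The triple $(i,j,G)$ *passes* if
$$|\Pi_{12}R_G^{-1}X^k|\le\tfrac{\kappa}{10}|X^k|+\theta_t\quad\text{for every probe }k.\tag{5.1}$$

A gate of layer $t$ is *linked* if the gates producing its two inputs coincide, or are joined by a path of length at most $4h_1$ in layers below $t$. A linked gate is the unique highest gate of a short cycle. By Lemma 3.1, distinct linked gates are at distance more than $4h_2$.

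**Lemma 5.1 (Correlation Gap).** *Whp the following hold for every $t\ge t_0$. They remain true if covariances are perturbed by $O(\sigma_t/n)$ and $\theta_t$ is changed by a constant factor.*

*(i) Every unlinked gate of layer $t$ passes on $\psi_t$.*

*(ii) Every triple that is not a gate of layer $t$ fails on $\psi_t$.*

*(iii) Let $i,j$ be outputs of linked gates of layer $t$. They belong to the same gate if and only if some $k$ has $|\mathrm{Cov}(i,k)|\ge\theta_t$ and $|\mathrm{Cov}(j,k)|\ge\theta_t$.*

*(iv) Let $G$ be a linked gate of layer $t$ with an output $i$. Replace it by $G'^{-1}G$, where $G'\in\mathcal N\setminus\{G\}$, and remove any set of other gates of layer $t$. In the resulting state every triple $(i,l,G'')$ fails, on a probe that is not an output of a linked gate.*

**Learning Algorithm.** For $t=d,d-1,\dots,t_0+1$, prepare copies of $\psi_t$ by undoing the layers already learned, and do the following. Estimate all expectation values to accuracy $0.39^{d/2}/n$.

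> 1. **Test all candidates.** Estimate $\sigma_t$ and all three-qubit marginals. Accept every triple that passes (5.1). Call a qubit *resolved* if it lies in an accepted triple.
> 2. **Pair the remaining qubits.** Use the criterion in Lemma 5.1(iii).
> 3. **Identify the remaining gates.** For each remaining pair $\{i,j\}$ and each $G'\in\mathcal N$, undo the gates accepted in Step 1 and apply $G'^{-1}$ to $\{i,j\}$. Using only resolved probes, test every $(i,l,G'')$ in which $l=j$ or $l$ is resolved. Accept $G'$ if one of these triples passes.

Finally, learn a circuit for the first $\min(d,t_0)$ layers as in Section 5.4.

*Proof of Theorem 1.1.* Suppose the layers above $t$ have been learned correctly. By Lemma 4.3, $\sigma_t\ge0.39^{d/2}$, so the estimates are accurate enough for Lemma 5.1. By (i) and (ii), Step 1 accepts only true gates and misses only linked ones. By (iii), Step 2 pairs the remaining qubits correctly. By (iv), Step 3 rejects every wrong guess.

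After the correct guess, the marginals examined in Step 3 are those of $\psi_{t-1}$. Consider the gate of layer $t-1$ on qubit $i$. Since linked gates are far apart, it is unlinked, and its other qubit is either $j$ or resolved. It passes by (i), so the correct guess is accepted.

Thus every layer above $t_0$ is recovered exactly. Section 5.4 prepares the remaining state exactly. We estimate $\mathrm{poly}(n)$ expectation values, each from $\mathrm{poly}(n)\,0.39^{-d}$ copies by Hoeffding's inequality. Since $1/0.39<2.6$, the cost is as claimed. ∎

### 5.1 Most Ancestors of a Pair Are Independent

Fix $1\le s<t$ with $t-s\le2t_1+L$. For a qubit $k$, let $\Lambda_k$ be the set of wires of slice $s$ in the cone of the wire $k$ of slice $t$.

For a wire $x$ of slice $s$, consider the other wires of that slice that share an ancestor gate with $x$ within $h_0$ layers. Let $y(x)$ be one that maximizes $|\mathrm{Cov}(x,y)|$. This choice depends only on the first $s$ layers.

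Fix qubits $i\ne j$. Let $\Lambda=\Lambda_i\cup\Lambda_j$, and let $\mathcal U$ be the set of gates of their joint cone in layers $s+1,\dots,t$. For $x\in\Lambda$, delete the edge $x$ from $\Gamma$, and let $\mathcal T_x$ be the ball of radius $10h_1$ about the gate producing $x$. Call $x$ *free* if the following hold, with $y=y(x)$.

- **(F1)** $\mathcal T_x$ is a tree and is disjoint from $\mathcal U$.
- **(F2)** The state of $\Lambda\cup\Lambda_y$ is within $O(\tau_s)$ of $\rho_{xy}\otimes\rho_{\Lambda\setminus x}\otimes\bigotimes_{z\in\Lambda_y\setminus y}\rho_z$.

**Lemma 5.2.** *There is an absolute constant $m$ such that whp, for all such $s,t,i,j$, all but $m$ wires of $\Lambda$ are free.*

*Proof.* We first count failures of (F1). Take the neighborhood of $\mathcal U$ of radius $10h_1+1$, and contract $\mathcal U$ to a vertex $v$. The set $\mathcal U$ has at most two components, so by Lemma 3.1 the resulting graph has cycle rank at most 2. If $x$ violates (F1), it leads from $v$ into a component that contains a cycle or has a second edge to $v$. At most four edges do this.

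Suppose $x$ satisfies (F1). Then the cone of qubit $y$ from slice $t$ down to slice $s-h_1$ lies in $\mathcal T_x$. Split $\{x\}\cup\Lambda_y$ into *pieces*: the pair $\{x,y\}$ and the remaining single wires. Each piece is unrelated to the rest of $\Lambda\cup\Lambda_y$. Otherwise $\mathcal T_x$ would contain a cycle or reach $\mathcal U$. To prove (F2), it suffices to show that each piece has covariances $O(\tau_s)$ with the rest.

If the cones of $i$ and $j$ meet above slice $s$, then $\Lambda\cup\Lambda_y$ is a cluster, and Proposition 4.4(a) applies. Otherwise, by symmetry, consider $x\in\Lambda_i$. For a piece $S_1$, put $S_2=(\Lambda_i\cup\Lambda_y)\setminus S_1$. By (3.1) and Proposition 4.4(a),(b),
$$\|S_1,\,S_2\cup\Lambda_j\|\le4\tau_s+\|S_1,\Lambda_j\| .$$

Call $z$ *bad* if $\{z,y(z)\}$ meets $\Lambda_j$ or $\|\{z,y(z)\},\Lambda_j\|>\tau_s$. Then (F2) holds unless $x$ or a wire of $\Lambda_y\setminus y$ is bad. The bad set is determined by the first $s$ layers and the cone of $j$. By Proposition 4.4(c), we may assume it has at most $n^{1-\delta}$ elements.

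Condition on those data. Reveal the cone of $i$, and then the cones of the qubits $y(x)$ for $x\in\Lambda_i$, between slices $t$ and $s$. This takes $O(1)$ new partner queries. Each returns a bad qubit with conditional probability $O(n^{-\delta})$. Except with probability $O(n^{-5})$, at most $5/\delta$ of them do so.

Every $x\in\Lambda_i\setminus\{i\}$ is the answer to a new query. If $x$ satisfies (F1), then the cone of $y(x)$ is disjoint from all the other revealed cones. So every wire of $\Lambda_y\setminus y$ is the answer to a new query made for this $x$. A union bound over $s,t,i,j$ proves the lemma with $m=10/\delta+6$. ∎

### 5.2 Weak Marginals and Strong Probes

**Lemma 5.3.** *Let $t_1$ be large in terms of $\kappa,m,L,\beta$. If $s\ge t_1$ and $0\le t-s\le L$, then for every $i\ne j$ the state $\rho_\Lambda$ is within $\beta$ of maximally mixed in trace norm.*

When $t=s$ we read $\Lambda=\{i,j\}$, so the lemma covers every two-qubit marginal.

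*Proof.* We use induction on $s$. Let $u=1$ if $s<2t_1$, and $u=s-t_1$ otherwise. By (G3) or by induction, all wires of slice $u$ have Bloch length at most $b_0$.

Apply Lemma 5.2 between slices $u$ and $t$. Up to an error $o(1)$, we may assume that each free wire of slice $u$ is independent of the other wires of the cone in that slice. The cone has at most two merges.

Call a wire of the cone *plain* if, down to slice $u$, it descends from no merge and only from free wires. A plain wire is independent of the other wires of the cone in its slice. By (G3), plain wires in slices between $(u+s)/2$ and $s$ have Bloch length at most $\eta=(1-\kappa)^{t_1/4-2}$.

Each slice has at most $m+4$ wires that are not plain. At most $m+6$ layers contain a merge or a gate that joins two such wires.

Follow the vector of nontrivial Pauli expectations on the non-plain wires from slice $\lceil(u+s)/2\rceil$ to slice $s$. In each layer, replace the plain inputs that feed them by maximally mixed states, at a cost $O_m(\eta)$. The resulting map never increases the norm. Outside the $m+6$ exceptional layers, it applies a transmission to each wire, so by (G1) it contracts the norm by $\sqrt{1-\kappa^2}$.

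The final norm is therefore $O_m\big((1-\kappa^2)^{t_1/4-m-4}+t_1\eta\big)$. Both this and $\eta$ tend to zero as $t_1\to\infty$, and $\Lambda$ has at most $2^{L+1}$ wires. ∎

**Lemma 5.4.** *If $s>t_1$ and $x$ satisfies (F1), then $|\mathrm{Cov}(x,y(x))|\ge0.99^{h_1}\sigma_s$.*

*Proof.* Let $u=\max(s-h_0,t_1)$. The wire $x$ has an ancestor $z$ in slice $u$ with $|b_z|=\Omega(\sigma_u)$. If $u=s-h_0$, this is Lemma 4.3(ii). If $u=t_1$, it follows from (G4), because there are only finitely many tree circuits of depth $t_1$.

Let $z'$ be the other input of the gate that $z$ enters, and put $v=b_z\oplus b_{z'}$. By (F1), $z$ and $z'$ are unrelated. By Proposition 4.4(a), their Pauli vector is $v+b_z\otimes b_{z'}+O(\tau_u)$. All Bloch lengths involved are at most $\beta$. By (G1), the two outputs have covariance of norm at least $(\kappa-3\beta)|v|-O(\tau_u)$.

Follow one output along the path to $x$, and follow the other along its own qubit. In each layer, (F1) ensures that the two wires enter different gates, and that each of the two side inputs is unrelated to the other three inputs. By Proposition 4.4(a) and Lemma 5.3, the covariance matrix changes by
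$$C\mapsto TCT'^{\mathsf T}+O(\tau),$$
where $\tau$ is taken in the current slice and $T,T'$ have least singular value at least $\kappa/2$.

There are at most $h_0$ steps. By Lemma 4.3(i), the scales in these slices differ by a factor $2^{O(h_0)}$. The final covariance is thus at least $\big(2^{-O_\kappa(h_0)}-2^{O(h_0)}0.95^{h_1}\big)\sigma_s$. This exceeds $0.99^{h_1}\sigma_s$ when $\varepsilon$ is small. The second wire is a candidate for $y(x)$, so the lemma follows. ∎

### 5.3 Proof of the Correlation Gap (Lemma 5.1)

**Part (i).** Let the unlinked gate $G$ have inputs $B,C$, and let the gate producing the probe $k$ have inputs $k_1,k_2$. The matrix $R_G^{-1}X^k$ lists the covariances of $(B,C)$ with $k$. Its one-body parts are $\mathrm{Cov}(B,k)$ and $\mathrm{Cov}(C,k)$.

By (3.1) and Lemma 5.3, its two-body part differs from the tensor of cumulants $\mathrm{cum}(B,C,k)$ by $O(\beta)|X^k|$. Since $\tau_{t-1}=o(\theta_t)$, it suffices to prove
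$$|\mathrm{cum}(B,C,k)|=O(\beta/\kappa)|X^k|+O(\tau_{t-1}).\tag{5.2}$$

Because $G$ is unlinked, $B$ and $C$ are unrelated, and no wire is related to both. If one of them is unrelated to $\{k_1,k_2\}$, then (5.2) follows from Proposition 4.4(b).

Otherwise we may assume that $B$ is related to $k_1$ and $C$ to $k_2$. The four wires then lie on a cycle of length at most $4h_1+4$. The sets $\{B,k_1\}$ and $\{C,k_2\}$ are $h_2$-unrelated, since otherwise there would be a second cycle nearby. By Proposition 4.4(d), they are independent up to $O(\tau_{t-1})$. Up to errors of that order,
$$|\mathrm{cum}(B,C,k)|=O\big(|\mathrm{Cov}(B,k_1)|\,|\mathrm{Cov}(C,k_2)|\big),\qquad|X^k|\ge\tfrac\kappa2|\mathrm{Cov}(B,k_1)| .$$
Lemma 5.3 gives $|\mathrm{Cov}(C,k_2)|=O(\beta)$, which proves (5.2).

**Parts (ii) and (iv).** In both parts, write $(i,j,G_*)$ for the tested triple, and put $s=t-L$. Changing the gates of layer $t$ does not affect $\psi_s$. So Lemmas 5.2–5.4 remain available, with cones taken in the original wiring. The maps $\Phi_x$ refer to the modified circuit.

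*Claim.* At least $2^{L-4}$ wires $x\in\Lambda$ satisfy
$$|\Pi_{12}R_{G_*}^{-1}\Phi_xY|\ge\kappa|\Phi_xY|\ge\kappa^{L+1}|Y|\quad\text{for all }Y.\tag{5.3}$$

Suppose first that $i$ and $j$ come from the two upper gates of a square. This cannot happen in (iv), because the square and the cycle of the linked gate would be two nearby cycles. The square accounts for both possible merges. So each of the $2^{L-2}$ wires below the input $z$ given by (G2) reaches the square along a single path, through $z$. These wires satisfy (5.3) by (G1) and (G2).

In all other cases, fuse any two gates of $\mathcal U$ that are joined by a double edge into a single gate. Let $W$ be the resulting last gate on qubit $i$. In (ii), $W$ has the form $G$ or $GG_0$ with $G,G_0\in\mathcal N$. In (iv), it has the form $G'^{-1}G$ or $G'^{-1}GG_0$.

Grow a binary tree downward from $W$, stopping a branch when it reaches a merge below $W$. There are at most two merges. At most one of them stops two branches, since doing so closes a cycle inside the cone of $i$. Hence at most three branches are stopped.

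We check that some branch survives. If all were stopped, there would be two or three of them.

- With two, they are the inputs of $W$. After fusing, they must end at different merges, each shared with the cone of the other last gate. This gives a square, or two nearby cycles if $W$ is fused.
- With three, two of them end at the same merge. These lie in the same slice, so they are the inputs of one gate. That is a double edge, which we have fused.

Both cases are excluded. Give a branch of length $\ell$ the weight $2^{-\ell}$. The stopped branches have total weight less than 1, and hence at most $7/8$. The cone of $i$ has at most one fused gate, so at least $2^{L-4}$ branches reach slice $s$. Each ends at a wire $x$ that influences $(i,j)$ only through a single path into $W$.

If $i$ and $j$ are the two outputs of $W$, then $\Phi_x$ is a product of transmissions followed by $R_W$. The word $G_*^{-1}W$ is nontrivial and has length at most 4, so (G1) gives (5.3). If they come from different gates, then $\Phi_x$ is a product of transmissions with image in the one-body space of $i$. Then (G1), applied to $G_*^{-1}$, gives (5.3). This proves the claim.

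Since $2^{L-4}>m$, one of these wires $x$ is free. Take the probe $k$ to be the qubit $y=y(x)$ at slice $t$. By (F1), its cone above slice $s$ is a tree disjoint from $\mathcal U$, and its last gate is not linked. Let $\Psi$ be the product of the transmissions along qubit $y$, a removed gate contributing the identity. Its least singular value is at least $\kappa^L$.

By (F2) and Lemma 5.3,
$$X^k=\Phi_x\,\mathrm{Cov}(x,y)\,\Psi^{\mathsf T}+O_L(\beta)\,|\mathrm{Cov}(x,y)|+O(\tau_s).\tag{5.4}$$
By Lemma 5.4, $|\mathrm{Cov}(x,y)|$ exceeds both $\tau_s$ and $\theta_t$ by a power of $n$. For small $\beta$, (5.3) and (5.4) give $|\Pi_{12}R_{G_*}^{-1}X^k|\ge\frac\kappa2|X^k|$ and $|X^k|/\theta_t\to\infty$. So the triple fails.

**Part (iii).** If $i,j$ are outputs of the same gate, choose $x$ and $k$ as above. The transmissions of $W$ to both outputs are bounded below by (G1). So (5.4) shows that both covariances exceed $\theta_t$ by a power of $n$.

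If $i,j$ belong to different linked gates, then no $k$ is $h_2$-related to both. The wires $i$ and $j$ are cyclic. By Proposition 4.4(d), one of the two covariances is $O(\tau_t)=o(\theta_t)$.

Every comparison with $\theta_t$ above holds with a polynomial margin, which gives the stated robustness. ∎

### 5.4 The First Layers

Let $t\le t_0$. The relevant two-qubit marginals now range over a finite set that does not depend on $n$. The learner can therefore decide which covariances vanish. For $t=1$, it reads off the pairs and the gates directly, by (G3). So let $t\ge2$.

Let $R(i)$ consist of $i$ and the qubits with which it has nonzero covariance. Every $k\in R(i)\setminus\{i\}$ shares an ancestor with $i$. So $k$ is the endpoint of a walk that descends from $i$ to some gate, leaves by that gate's other output, and ascends to slice $t$. Counting these walks gives
$$|R(i)|\le1+\sum_{u=1}^t4^{u-1}.$$
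Call $i$ *regular* if equality holds. In that case the walks have distinct endpoints, and $R(i)$ is exactly the set of qubits whose cones meet the cone of $i$.

Call $(j,G)$ *admissible* for $i$ if $R(j)\subseteq R(i)$ and, after undoing $G$ on $\{i,j\}$, no third qubit is correlated with both $i$ and $j$. If $i$ is regular, its true partner and gate are admissible. The learner accepts an option when $i$ is regular and the option is the only admissible one. Every accepted option is therefore correct.

Suppose the ball of radius $5t_0$ about the gate of $i$ is a tree. By (G4), $i$ is regular. If $j\in R(i)\setminus\{i\}$ is not the partner of $i$, one input of its last gate leads away from $i$. By (G4), a relative of $j$ through that input lies in $R(j)\setminus R(i)$. A wrong gate on the true pair leaves both qubits correlated with a third, again by (G4). So the gate on $i$ is accepted.

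By Lemma 3.1, the expected number of qubits left undecided, summed over the first $t_0$ layers, is $O(1)$. Whp it is at most $\sqrt{\log n}$. In each layer the learner branches over all matchings and gates on the undecided qubits. It abandons a branch once that branch has met more than $\sqrt{\log n}$ undecided qubits in total. There are $(M\log n)^{O(\sqrt{\log n})}=n^{o(1)}$ branches, and one of them is the true circuit.

For each resulting circuit, the learner applies its inverse to the remaining state and checks whether every qubit is in state $|0\rangle$. These marginals also range over a finite set, so the check is exact whp. The learner outputs any circuit that passes. ∎

## 6 Haar Random Gate Sets: Proof of Proposition 3.2

We use the standard isomorphism $\mathrm{SU}(4)/\{\pm1\}\cong\mathrm{SO}(6)$. It identifies $\mathbb R^{15}$ with $\bigwedge^2\mathbb R^6$. Under it, $E_1=\bigwedge^2F$ and $E_2=\bigwedge^2F^\perp$ for a 3-dimensional subspace $F$. Let $P_F$ be the projection onto $F$.

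**Balance.** For a Haar gate, $\mathbb E|\Pi_aR_GX|^2=1/5$ by Schur's lemma.

Any unit $X$ can be rotated to $\sum_{a=1}^3x_a\,e_{2a-1}\wedge e_{2a}$. The fourth moment is an invariant quartic polynomial, so on the unit sphere it equals $\alpha+\alpha'\sum x_a^4$ for some constants $\alpha,\alpha'$. Its average over the unit sphere of $\mathbb R^{15}$ is $\frac{3\cdot5}{15\cdot17}=\frac1{17}$.

For $X=e_1\wedge e_2$, the quantity $|\Pi_1R_GX|^2$ is the squared area spanned by the projections onto $F$ of a random orthonormal pair. This is a product of independent $\mathrm{Beta}(\frac32,\frac32)$ and $\mathrm{Beta}(1,\frac32)$ variables. Its second moment is $\frac5{16}\cdot\frac8{35}=\frac1{14}$.

Hence $\alpha'>0$, and the largest fourth moment is $1/14<0.075$. Hoeffding's inequality for the finitely many coefficients of these polynomials gives the claim.

**Genericity.** A real polynomial on $\mathrm U(4)^M$ that is nonzero at one point is nonzero almost everywhere. Apart from the contraction in (G3), our conditions ask that countably many such polynomials be nonzero. It therefore suffices to give one example for each. Only finitely many of the conditions involve $\kappa$.

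*(G1).* Take orthonormal bases $e_a$ of $F$ and $f_a$ of $F^\perp$. Let $W_\vartheta$ rotate the plane $(e_a,f_a)$ by the angle $\vartheta_a=a\vartheta$, for $a=1,2,3$ and small $\vartheta>0$.

Its transmissions from a qubit to itself have singular values $\cos\vartheta_a\cos\vartheta_b$, for $a<b$. Those between the two qubits have singular values $\sin\vartheta_a\sin\vartheta_b$. The map $E_1\oplus E_2\to E_{12}$ splits into three $2\times2$ blocks, with entries $O(\vartheta)$ and determinants $\pm\sin(\vartheta_a-\vartheta_b)\sin(\vartheta_a+\vartheta_b)$. So all these maps are injective, and the gates for which injectivity fails lie in a proper subvariety.

Borel's theorem [Bor83] states that a nontrivial word defines a dominant map on a connected semisimple algebraic group. We apply it to $\mathrm{SL}_4(\mathbb C)$, in which $\mathrm{SU}(4)$ is Zariski dense. It shows that each word avoids this subvariety almost surely.

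*(G2).* Set every gate equal to $W_\vartheta$, and let $i,j$ be the chosen outputs. One lower gate does not act on qubit $j$. Its wire into the upper gate of $j$ therefore reaches $j$ through a transmission of norm $O(\vartheta^2)$. Let $z$ be the input of that lower gate on the qubit that enters the upper gate of $i$.

All transmissions of $W_\vartheta$ have bounded condition number, and $R_{W_\vartheta}=I+O(\vartheta)$. So for $Y\ne0$ the one-body part of $\Phi_zY$ is nonzero, and its two-body part is smaller by a factor $O(\vartheta^3)$. On one-body vectors, $\Pi_{12}R_{W_\vartheta}^{-1}$ has least singular value $\Omega(\vartheta)$. Hence $\Pi_{12}R_{W_\vartheta}^{-1}\Phi_z$ is injective.

*(G4) and the first part of (G3).* Set $G_a=\exp\big(\mathrm ia\vartheta(X\otimes X-Y\otimes Y)\big)$, where $X,Y,Z$ now denote the Pauli matrices and $\vartheta$ is small. The states $G_a|00\rangle=\cos(2a\vartheta)|00\rangle+\mathrm i\sin(2a\vartheta)|11\rangle$ are entangled and pairwise non-proportional. The gate $G_a^{-1}G_b$ has the same form, with index $b-a\ne0$.

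These gates commute with $Z\otimes Z$. So in a tree every wire is in a diagonal state close to $|0\rangle$, and all covariance and transfer matrices preserve the $XY$-plane. On that plane:

- the covariance of the two outputs of a gate is $\vartheta$ times an invertible matrix, plus $O(\vartheta^2)$;
- the transfer from one qubit to the other has the same form;
- the transfer from a qubit to itself is $I+O(\vartheta)$.

The covariance of two wires in a connected tree is a product of such matrices, so it is nonzero.

*The contraction in (G3).* Fix a gate and one of its outputs. For $|v_1|,|v_2|\le1$, put $T(v_1,v_2)=\Pi_aR_G(v_1\oplus v_2)$.

For a unit vector $u\in E_a$, the 2-form $R_G^{-1}u$ represents a plane inside a fixed 3-dimensional subspace $F'$. If this plane has principal angles $\alpha_1,\alpha_2$ with $F$, then
$$\langle u,T(v_1,v_2)\rangle\le\cos\alpha_1\cos\alpha_2+\sin\alpha_1\sin\alpha_2\le1 .$$
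Equality requires $\alpha_1=\alpha_2$, which means that the quadratic form $|P_F\,\cdot\,|^2$ is scalar on the plane. Almost surely this form has three distinct eigenvalues in $(0,1)$ on $F'$. Then only two planes qualify, and in the case of equality $u$ determines $v_1$ and $v_2$. So $|T|=1$ occurs for only finitely many *extremal inputs* and *extremal outputs*.

Multiply each $G_a$ on the left by independent Haar single-qubit unitaries. This preserves the distribution of $\mathcal N$, fixes the extremal inputs, and rotates the extremal outputs uniformly. Hence, almost surely, no extremal output of any gate is an extremal input of any gate.

Independent inputs with Bloch vectors $bv_1,bv_2$ give an output with Bloch vector $b\,T_b(v_1,v_2)$, where
$$T_b=(1-b)T+b\,T_1 .$$
Here $T_1(v_1,v_2)$ is the output Bloch vector for inputs $v_1,v_2$, so $|T_1|\le1$ and $|T_b|\le1$. For $b<1$, the equality $|T_b|=1$ forces both the inputs and the output to be extremal. This cannot happen at two consecutive levels of a tree. Compactness in $b\in[0,b_0]$ and in the four input vectors gives the factor $1-\kappa$. ∎

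## References

[AHS26] S. Arunachalam, Q. Huang, M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821.

[ASR+24] A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes, H.-Y. Huang. Classically estimating observables of noiseless quantum circuits. arXiv:2409.01706.

[BF15] W. Brown, O. Fawzi. Decoupling with random quantum circuits. *Comm. Math. Phys.* 340 (2015).

[Bor83] A. Borel. On free subgroups of semi-simple groups. *Enseign. Math.* 29 (1983).

[FGSY25] B. Fefferman, S. Ghosh, M. Sinha, H. Yuen. The hardness of learning quantum circuits and its cryptographic applications. arXiv:2504.15343.

[FGZ24] B. Fefferman, S. Ghosh, W. Zhan. Anti-concentration for the unitary Haar measure and applications to random quantum circuits. arXiv:2407.19561.

[HL09] A. W. Harrow, R. A. Low. Random quantum circuits are approximate 2-designs. *Comm. Math. Phys.* 291 (2009).

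[HLB+24] H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, J. R. McClean. Learning shallow quantum circuits. arXiv:2401.10095.

[KKR24] H.-S. Kim, I. H. Kim, D. Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544.

[KP76] J.-P. Kahane, J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.* 22 (1976).

[KW26] S. Kordonowy, J. Watkins. Proper learning of shallow all-to-all quantum circuits. arXiv:2608.20162.

[LL25] Z. Landau, Y. Liu. Learning quantum states prepared by shallow circuits in polynomial time. STOC 2025.

[LS10] E. Lubetzky, A. Sly. Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.* 153 (2010).

[NLO+26] P. Niroula, M. Liu, S. Omanakuttan, et al. Digital signatures with classical shadows on near-term quantum computers. arXiv:2602.04859.

[PPS19] T. Paul, M. Pulvirenti, S. Simonella. On the size of chaos in the mean field dynamics. *Arch. Ration. Mech. Anal.* 231 (2019).
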